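# No Server Optimizer Can Accelerate Local Gradient Descent: The Cost of Global Aggregation in Semi-Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semi-decentralized federated learning, clusters of devices take many gradient steps, kept in agreement by device-to-device (D2D) consensus, between costly global aggregations. We determine how many aggregations are needed when the server is arbitrary. It may adapt the step sizes and aggregation times, and it may broadcast any deterministic function of the averages it has received. For $\mu$-strongly convex losses with condition number $\kappa$ and gradient diversity $\delta$, the best worst-case error after $K$ aggregations is $\delta^2/(\mu K^{1+o(1)})$ throughout the range $K\le\kappa^{1/2-o(1)}$. Plain averaging with a fixed schedule attains this error. Beyond $K\approx\sqrt\kappa$, accelerated gradient descent with a single local step takes over. Thus server momentum, extrapolation and adaptive control cannot combine the benefit of acceleration with that of local steps. The lower bound holds even when the cluster losses differ only by a linear function. It also separates local gradient steps from local proximal steps, for which server momentum gives error $\widetilde{\mathcal O}(\delta^2/(\mu K^2))$.

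**Index Terms.** Semi-decentralized federated learning, local gradient descent, server optimization, client drift, lower bounds.

## I. Introduction

Federated learning trains a model on data that remain at edge devices [2]. Uplink transmissions are expensive, so the devices take many gradient steps between two global aggregations. When their data differ, their models drift apart during these steps, and the average of the models is biased.

### A. Controlling Local Training from the Server

Lin, Hosseinalipour, Azam, Brinton and Michelusi [1] address this problem with two timescale hybrid federated learning (TT-HF). D2D consensus removes the drift inside each cluster. The drift between clusters is left to a controller, which adapts the step size, the D2D rounds and the aggregation period. Their goal is to reach a target accuracy with the least use of the network. Their analysis gives sufficient conditions, and does not say how much a better controller could save.

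The same question applies to a much larger design space. Instead of broadcasting the average, a server can pass it through momentum, Adam or an extrapolation rule [3]–[5]. Such methods leave the devices unchanged and are compatible with secure aggregation. We therefore ask:

*If local gradient steps and D2D rounds are free, and the server may process the averages in any way, how many global aggregations are needed?*

Let $\varepsilon$ be the target error and $n=\delta^2/(\mu\varepsilon)$. We show that plain averaging needs $\mathcal O(n)$ aggregations. Nesterov's method, with one local step per aggregation, needs $\widetilde{\mathcal O}(\sqrt\kappa)$. One might expect momentum combined with local steps to need about $\sqrt n$, as it does when the clusters solve proximal subproblems. We prove that this fails for local gradient steps. Up to subpolynomial and logarithmic factors, the answer is
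$$\min\{n,\sqrt\kappa\}.$$

### B. Related Work

Semi-decentralized learning is reviewed in [6]. Several methods proposed after [1] change the local update by adding gradient tracking [7], [8], in the spirit of SCAFFOLD [9], [10]. We study the uncorrected update.

For local gradient methods with averaging, the heterogeneity term in the upper bounds of [11], [12] is of order $\kappa\delta^2/(\mu K^2)$. This exceeds $\delta^2/\mu$ when $K<\sqrt\kappa$. The lower bounds of [9], [12], [13] are the closest in subject to ours. They concern a prescribed server rule, and in the strongly convex case they decay as $1/K^2$. Lower bounds for general algorithms appear in [12], [14], [15]. They cover proximal methods as well, so by Proposition 2 below no bound of that kind can give our $1/K$ rate under our assumptions. Patel et al. [15] propose Hessian similarity, together with higher-order smoothness, as an explanation for the benefit of local steps. In our instances the cluster Hessians coincide.

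On the server side, federated averaging on quadratics is gradient descent on a surrogate loss, which can be accelerated [16]. Charles and Rush [17] show that in general no surrogate exists. This does not rule out acceleration by other means. Outer momentum is used in DiLoCo [18] and is analyzed for identically distributed data in [19]. Richardson–Romberg extrapolation removes the leading bias term under higher-order smoothness [5]. Acceleration is known to fail for adversarial inexact oracles [20]. Our oracle, in contrast, must be produced by exact gradient descent on convex functions. To our knowledge, no earlier lower bound separates local gradient steps from local proximal steps for arbitrary server optimizers.

Our construction starts from the maximum function and the resisting oracle of Nemirovski and Yudin [21]. Generating new directions of motion by fast oscillation is a classical idea in control [22]. The logarithm in our Lemma 1 reflects the cost of triangular truncation [23].

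### C. Outline and Summary of Contributions

- We define a class of methods that contains TT-HF with its controller, as well as arbitrary server optimizers (Sec. II).
- We construct a smooth convex function on which a local training interval of any length reveals only a bounded number of new directions. This yields a lower bound of order $\delta^2/(\mu K^{1+\alpha})$ for every $\alpha>0$ (Sec. III).
- We show that a fixed schedule with plain averaging matches this bound, and that changing the local update overcomes it (Sec. IV).

## II. System Model and Learning Methodology

### A. Edge Network System Model

As in [1], the devices form $N$ clusters with weights $\varrho_c>0$ that sum to one. D2D links connect devices in the same cluster, and different clusters communicate only through the server. We count only global aggregations. We therefore let consensus run to completion after each full-batch gradient step, so that cluster $c$ holds a single model $\mathbf w_c\in\mathbb R^M$. Clusters of one device give conventional federated learning.

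### B. Machine Learning Task Model

Let $\hat F_c$ be the average loss of the devices in cluster $c$. The global loss is $F=\sum_c\varrho_c\hat F_c$, and its minimizer is $\mathbf w^*$.

**Assumption 1.** Each $\hat F_c$ is $\mu$-strongly convex and $\beta$-smooth, and
$$\|\nabla\hat F_c(\mathbf w)-\nabla F(\mathbf w)\|\le\delta\qquad\text{for all }c,\mathbf w.$$
Moreover $\|\mathbf w^*\|\le B$, where $B\ge\delta/\mu>0$. These constants are known, and $\kappa=\beta/\mu$.

This is the gradient diversity condition of [1] with $\zeta=0$. Our hard instances satisfy the assumptions of [1] for every $\zeta$.

### C. Local Training with an Arbitrary Server

**Definition 1.** A *server-driven method* with $K$ aggregations runs the following steps for $k=1,\dots,K$.

1. **Broadcast.** The server sends a vector $\mathbf v_k$, and every cluster sets $\mathbf w_c=\mathbf v_k$.
2. **Local training.** The clusters take finitely many steps $\mathbf w_c\leftarrow\mathbf w_c-\eta_t\nabla\hat F_c(\mathbf w_c)$, with common step sizes $\eta_t\in[0,1/\beta]$.
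3. **Global aggregation.** The interval ends with $\hat{\mathbf w}_k=\sum_c\varrho_c\mathbf w_c$.

At every local step, the server observes the weighted averages of the cluster models and of their gradients. It also observes the loss values at these models, and all inner products among the cluster models and gradients generated so far. The broadcasts, step sizes, interval lengths and output $\mathbf w^{\mathrm{out}}$ are arbitrary deterministic functions of these observations.

The class contains federated averaging, server momentum, and the methods of [3]–[5] with full participation. The inner products determine the norms and diversity estimates used by the controller of [1], whose analysis also requires $\eta_t\le1/\beta$.

**Remark 1.** Exact gradients and exact consensus do not restrict the lower bound. In our instances, all devices of a cluster can be given the same loss and no gradient noise. Their models then agree for every D2D schedule, and it does not matter which device the server samples.

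## III. Convergence Limits of Server-Driven Methods

### A. Bounding the Progress of One Training Interval

Lower bounds in convex optimization usually hide a chain of coordinates, of which one gradient reveals only the next. Here a single interval contains arbitrarily many gradient steps. The following proposition shows that they can still be made to reveal almost nothing.

**Proposition 1.** Fix an integer $L\ge12$. For every sufficiently large integer $q$, put
$$\chi=q^{-L},\qquad R=\chi^{-(L-8)},\qquad \mu_0=1/R,\qquad \beta_0=\chi^{-(L+13)}.$$
There is a function $\Phi(x,\mathbf z,\mathbf y)$ on $\mathbb R\times\mathbb R^{2L(R+1)}\times\mathbb R^R$ with the following properties.

(a) $\Phi$ is $\mu_0$-strongly convex and $\beta_0$-smooth, and $\Phi(-x,-\mathbf z,\mathbf y)=\Phi(x,\mathbf z,\mathbf y)$.

(b) Its minimizer has norm at most $1/\mu_0$. If $y_R=0$, then $\Phi(0,\mathbf 0,\mathbf y)-\min\Phi\ge\chi^{18}/3$.

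(c) Let $0\le j_0\le R-L-2$. Run gradient descent on $\Phi-x$, with any step sizes in $[0,1/\beta_0]$, from any point $(0,\mathbf 0,\mathbf y)$ with $y_j=0$ for $j>j_0$. Then at every iterate,
$$y_j=0\quad\text{and}\quad\partial\Phi/\partial y_j=0\qquad\text{for all }j>j_0+L+2.$$

*Sketch of Proof:* Start from a smoothed version of $\max_j(Gy_j-\Delta j)$. A long gradient run pushes the leading coordinate down and exposes many later ones. To prevent this, activity at an index must suppress later indices more than earlier ones. The Hessian of a function is symmetric, so it cannot supply this effect directly.

We obtain it from the drift. The linear term moves $x$ at nearly unit speed, so $x$ acts as a clock. The vector $\mathbf z$ consists of complex *registers*, driven by a force that rotates with the clock and encodes the active indices. A register responds about a quarter turn out of phase with its force. Its feedback on the indices therefore has the skew-symmetric part that we need.

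A register tracks its force only approximately, and the error could still activate distant indices. We therefore use $L+1$ copies of the maximum, with decreasing weights and increasingly fast registers. Each copy confines the preceding one. The last copy is so light that the offsets $\Delta j$ confine it. The complete proof is in Appendix A. ∎

By (a), clusters with losses $\Phi-x$ and $\Phi+x$ follow mirror-image trajectories. The clock and the registers cancel in their average, so the server never sees them.

### B. Lower Bound for Every Server

**Theorem 1.** For every $\alpha\in(0,1)$ there is a constant $C_\alpha$ such that the following holds. Suppose the clusters can be split into two groups of equal weight, and
$$K\ge1,\qquad \kappa\ge C_\alpha K^{2+\alpha},\qquad M\ge C_\alpha K.$$
For every server-driven method with $K$ aggregations, there are losses satisfying Assumption 1 for which
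$$F(\mathbf w^{\mathrm{out}})-F(\mathbf w^*)\ \ge\ \frac{\delta^2}{C_\alpha\,\mu K^{1+\alpha}}. \tag{1}$$
These losses have the form $\hat F_c(\mathbf w)=F(\mathbf w)\pm\delta\langle\mathbf e,\mathbf w\rangle$ for a unit vector $\mathbf e$.

The bound also holds with probability one, on a single instance, for all randomized *zero-respecting* servers. These are servers whose broadcasts and output vanish in every coordinate where all averages observed so far have vanished.

*Proof.* See Appendix B. ∎

The theorem places no limit on the number of local steps, or on the memory and computation of the server. It shows in particular that similarity of the Hessians is not enough to improve the rate. The range of $K$ is essentially the largest possible, as we show next.

## IV. Optimal Control of Global Aggregations

### A. Step Sizes and Local Training Periods

Both methods below begin with the same first interval. It starts from $\mathbf v_1=\mathbf 0$ and has $\lceil\kappa\ln(1+\mu B/\delta)\rceil$ steps of size $1/\beta$.

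**Theorem 2.** Let Assumption 1 hold and let $K\ge2$.

(i) For $k\ge2$, let $\mathbf v_k=\hat{\mathbf w}_{k-1}$, and let the step sizes in interval $k$ sum to $4/(\mu(k-1))$. Let $\mathbf w^{\mathrm{out}}$ be the average of $\hat{\mathbf w}_2,\dots,\hat{\mathbf w}_K$ with weights proportional to $k$. Then
$$F(\mathbf w^{\mathrm{out}})-F(\mathbf w^*)\le\frac{20\,\delta^2}{\mu K}.$$

(ii) If instead each later interval has one step and the server runs Nesterov's method, the error is at most $4\kappa(\delta^2/\mu)\,e^{-(K-1)/\sqrt\kappa}$.

*Proof.* See Appendix C. ∎

Part (i) is TT-HF with a schedule fixed in advance. After the first interval it needs $\mathcal O(K+\kappa\log K)$ local steps in total.

Let $K^*(\varepsilon)$ be the least $K\ge1$ for which, in every dimension, some server-driven method guarantees error at most $\varepsilon$ under Assumption 1.

**Corollary 1.** For a network as in Theorem 1, let $n=\delta^2/(\mu\varepsilon)\ge1$. For every $\alpha\in(0,1)$ there is $c_\alpha>0$ such that
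$$c_\alpha\min\{n,\sqrt\kappa\}^{1-\alpha}\ \le\ K^*(\varepsilon)\ \le\ \min\big\{\lceil20n\rceil,\ 1+\lceil\sqrt\kappa\ln(4\kappa n)\rceil\big\}.$$

*Proof.* If $K$ aggregations suffice, Theorem 1 forces $\kappa<C_\alpha K^{2+\alpha}$ or $n\le C_\alpha K^{1+\alpha}$. The upper bound is Theorem 2. ∎

### B. Changing the Local Update

Suppose that, after the first interval, each cluster returns a proximal point as in FedProx [24]:
$$\mathbf p_c(\mathbf v)=\arg\min_{\mathbf w}\Big\{\hat F_c(\mathbf w)+\frac{\|\mathbf w-\mathbf v\|^2}{2H}\Big\}.$$
The server still sees only the average. The next statement follows from the proximal average technique of Yu [25], and we include it for comparison.

**Proposition 2.** Let Assumption 1 hold, $n\ge1$ and $H=1/(\mu n)$. Proximal local training with server momentum reaches error $\varepsilon$ in $2+\lceil\sqrt{n+1}\,\ln(18n^2)\rceil$ aggregations.

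*Proof.* See Appendix D. ∎

Drift correction gives a larger separation on the instances of Theorem 1. After one aggregation the server can broadcast $\nabla F(\mathbf v_1)$. The corrected loss $\hat F_c+\langle\nabla F(\mathbf v_1)-\nabla\hat F_c(\mathbf v_1),\cdot\rangle$ then equals $F$, so a second interval reaches any accuracy.

### C. Main Takeaways

For $2\le n\le\sqrt\kappa$, the results are as follows.

| Local update | Server rule | Global aggregations |
|---|---|---|
| Gradient steps | Plain averaging | $\mathcal O(n)$ |
| Gradient steps | Any rule in Definition 1 | At least $n^{1-o(1)}$ |
| Proximal steps | Momentum | $\mathcal O(\sqrt n\log n)$ |
| Corrected gradient steps | Plain averaging | 2, on the instances of Theorem 1 |

In the worst case, no better processing of the averages gives a polynomial saving in uplink traffic. A change to the update on the devices does.

## V. Conclusion and Future Work

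We determined, up to an arbitrarily small loss in the exponent, the best error achievable by local gradient descent with an arbitrary server optimizer when $K$ is below $\sqrt\kappa$. Plain averaging is optimal in this range.

The lower bound does not cover servers that build their broadcasts from individual cluster models, randomized servers that are not zero-respecting, or local optimizers with momentum or long steps. Its constants are large. The Hessian of the hard instance also varies rapidly, and it remains open how much higher-order smoothness is needed to restore acceleration.

## Preliminaries and Notation for the Proofs

The integer $L$ is fixed and $q$ is large. Constants in $\mathcal O(\cdot)$ may depend on $L$, and $\widetilde{\mathcal O}(\cdot)$ also hides powers of $\log q$. We write $\mathrm i$ for the imaginary unit and $\langle\mathbf a,\mathbf b\rangle=\mathbf a^*\mathbf b$. Complex spaces are regarded as real Euclidean spaces with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. The following two lemmas are proved in Appendix E.

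**Lemma 1.** Let $R\ge8$ and $\Lambda=36\ln R$. There is a complex square matrix $\mathbf C$ with unit columns $\mathbf c_0,\dots,\mathbf c_R$ and $\mathbf C^*\mathbf C\succeq\mathbf I/2$ such that, for all $j<j'$ and all $i$, the number $D=\langle\mathbf c_{j'}-\mathbf c_j,\mathbf c_i\rangle$ satisfies
$$|D|\le\Lambda\operatorname{Im}D,\qquad\text{and}\qquad \operatorname{Im}D\ge1/\Lambda\ \text{ if } j\le i\le j'.$$

For $\mathbf s\in\mathbb R^{R+1}$, let $\|\mathbf s\|_*=\max\{\langle\mathbf s,\mathbf u\rangle:\mathbf u\in\mathbb R^{R+1},\ \|\mathbf C\mathbf u\|\le1\}$. Then $\|\mathbf s\|_*\le\sqrt2\|\mathbf s\|$, and $\|\operatorname{Re}\mathbf C^*\mathbf V\|_*\le\|\mathbf V\|$ for every complex vector $\mathbf V$.

For $\rho>0$, let $\boldsymbol\lambda(\mathbf s,\rho)$ be the unique maximizer of $\langle\boldsymbol\lambda,\mathbf s\rangle-\frac\rho2\|\mathbf C\boldsymbol\lambda\|^2$ over probability vectors on $\{0,\dots,R\}$. Every probability vector satisfies $\|\mathbf C\boldsymbol\lambda\|\le1$.

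**Lemma 2.** Let $\boldsymbol\lambda=\boldsymbol\lambda(\mathbf s,\rho)$ and $\boldsymbol\lambda'=\boldsymbol\lambda(\mathbf s',\rho')$. For every $\nu>0$,
$$\rho'\|\mathbf C(\boldsymbol\lambda'-\boldsymbol\lambda)\|\le\|\mathbf s'-\nu\mathbf s\|_*+|\rho'-\nu\rho|.$$
If $\rho'=\rho$, then also $\langle\mathbf s'-\mathbf s,\boldsymbol\lambda'-\boldsymbol\lambda\rangle\ge0$.

## Appendix A: Proof of Proposition 1

Part I defines $\Phi$, and Part II proves (a) and (b). Part III shows that the registers track their forces. Part IV deduces (c).

### (Part I) The construction

**Parameters.** Put
$$G=\chi^9,\quad \Delta=\chi^{L+11},\quad \sigma=q\chi^{13},\quad \theta=q^{-3},\quad \gamma=\frac1{4\Lambda},\quad P=\gamma^{-2}.$$
For each integer $\ell$, define a weight, an amplitude, a frequency, a threshold and a force by
$$W_\ell=(q^3\chi)^\ell,\quad a_\ell=\chi^{13}(\chi/q)^\ell,\quad \omega_\ell=\chi^{-5}(q\chi)^{-\ell},\quad \xi_\ell=\frac1{\beta_0a_\ell},\quad b_\ell=\sqrt{W_\ell a_\ell\omega_\ell}.$$
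The thresholds increase from $\xi_0=\chi^L$ to $\xi_L=1/\chi$. For $0\le\ell\le L$, direct substitution gives
$$\begin{gathered}
a_\ell\omega_\ell=\chi^8q^{-2\ell}\in[\chi^{10},\chi^8],\qquad b_\ell^2\omega_\ell=\chi^3,\qquad \theta W_{\ell+1}=\chi W_\ell,\\
\chi\omega_{\ell+1}=\omega_\ell/q,\qquad W_{\ell-1}G^2\le q^{-3}a_\ell.
\end{gathered}\tag{2}$$

**Auxiliary functions.** For $r>0$, let
$$\mathsf N(u,r)=\min_{\rho\ge r}\tfrac12\big(\rho+u^2/\rho\big).$$
This equals $\frac12(r+u^2/r)$ for $|u|\le r$, and $|u|$ otherwise. It is jointly convex and nondecreasing in $|u|$ and $r$. Moreover $|u|\le\mathsf N\le\max\{|u|,r\}$ and $\mathsf N\ge r/2$.

Fix a smooth, odd, nondecreasing function $g$ with $g=0$ on $[0,1]$ and $g=1$ on $[2,\infty)$. Let
$$\Theta(\mathbf V)=\big(1-g(2\|\mathbf V\|/P)\big)\mathbf V.$$
The map $\Theta$ is the identity for $\|\mathbf V\|\le P/2$ and zero for $\|\mathbf V\|\ge P$. Its first derivative is $\mathcal O(1)$ and its second is $\mathcal O(1/P)$.

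Finally, let $\psi$ be the even function with $\psi(0)=0$ and $\psi''(x)=q\chi^3/(|x|+\xi_0)$.

**The function.** Write $\mathbf w=(x,\mathbf z,\mathbf y)$ and $\mathbf z=(\mathbf z_0,\dots,\mathbf z_{L-1})$, with $\mathbf z_\ell\in\mathbb C^{R+1}$. Define the following functions of $x$:
$$t_\ell=\mathsf N(x,\xi_\ell),\qquad A_\ell=a_\ell t_\ell,\qquad r_\ell=b_\ell t_\ell/\omega_\ell,\qquad g_\ell=g(x/\xi_\ell).$$
Note that $t_\ell\le t_{\ell+1}$ and $A_\ell\ge1/(2\beta_0)$. For $0\le\ell<L$, the register in its rotating frame and its feedback are
$$\mathbf V_\ell=t_\ell^{-\mathrm i\omega_\ell}\,\mathbf z_\ell/r_\ell,\qquad \boldsymbol\Pi_\ell=A_\ell g_\ell\operatorname{Re}\mathbf C^*\Theta(\mathbf V_\ell).$$
Put $\boldsymbol\Pi_{-1}=\boldsymbol\Pi_L=\mathbf 0$. The score vector of level $\ell\in\{0,\dots,L\}$ is
$$\mathbf s_\ell=\mathbf Y+\boldsymbol\Pi_\ell+\theta\boldsymbol\Pi_{\ell-1},\qquad Y_0=\sigma(2t_0-1),\qquad Y_j=Gy_j-\Delta j\quad(1\le j\le R).$$
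We define $\Phi(\mathbf w)$ as the maximum, over probability vectors $\boldsymbol\lambda_0,\dots,\boldsymbol\lambda_L$, of
$$\begin{aligned}
\mathcal F={}&\frac{\mu_0}2\|\mathbf w\|^2+\psi(x)+\sum_{\ell=0}^{L-1}\gamma Pb_\ell\,\mathsf N(\|\mathbf z_\ell\|,Pr_\ell)\\
&+\sum_{\ell=0}^LW_\ell\Big[\langle\boldsymbol\lambda_\ell,\mathbf s_\ell\rangle+\frac{\gamma A_\ell}2\big(1-\|\mathbf C\boldsymbol\lambda_\ell\|^2\big)\Big].
\end{aligned}$$
The maximizer is $\boldsymbol\lambda_\ell=\boldsymbol\lambda(\mathbf s_\ell,\gamma A_\ell)$. It is unique, so by Danskin's theorem $\nabla\Phi$ equals $\nabla_{\mathbf w}\mathcal F$ evaluated there. We write
$$\mathbf m_\ell=\mathbf C(\boldsymbol\lambda_\ell+\chi\boldsymbol\lambda_{\ell+1}),\qquad\text{so that}\qquad\|\mathbf m_\ell\|\le1+\chi.$$

### (Part II) Convexity, smoothness and the optimality gap

The symmetry in (a) holds because $t_\ell$ and $\psi$ are even, while $g$ and $\Theta$ are odd.

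**Convexity.** Fix the probability vectors. The terms $\langle\boldsymbol\lambda_\ell,\mathbf Y\rangle$ and $A_\ell(1-\|\mathbf C\boldsymbol\lambda_\ell\|^2)$ are convex in $\mathbf w$. Since $W_\ell A_\ell=b_\ell r_\ell$ and $\theta W_{\ell+1}=\chi W_\ell$, the terms involving register $\ell$, apart from the regularizer, add up to
$$\mathcal K_\ell=\gamma Pb_\ell\,\mathsf N(\|\mathbf z_\ell\|,Pr_\ell)+b_\ell r_\ell g_\ell\operatorname{Re}\langle\mathbf m_\ell,\Theta(\mathbf V_\ell)\rangle.$$
This function has a Lipschitz gradient. Its first term is convex. Its second term vanishes outside the open set where $|x|>\xi_\ell$ and $\|\mathbf V_\ell\|<P$.

On that set, dropping the index $\ell$, we have $r=b|x|/\omega$ and
$$\mathcal K=br\Big[\frac\gamma2\big(P^2+\|\mathbf V\|^2\big)+g(x/\xi)\operatorname{Re}\langle\mathbf m,\Theta(\mathbf V)\rangle\Big].\tag{3}$$
Here $\partial_x\mathbf V=-(1+\mathrm i\omega)\mathbf V/x$, and $\mathbf z\mapsto r\mathbf V$ is an isometry. The first two derivatives of $g(x/\xi)$ are $\mathcal O(1/|x|)$ and $\mathcal O(1/x^2)$. Hence
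$$|\partial_x\mathcal K|=\widetilde{\mathcal O}(b^2),\qquad |\partial_x^2\mathcal K|=\widetilde{\mathcal O}\Big(\frac{b^2\omega}{|x|}\Big),\qquad \|\partial_x\nabla_{\mathbf z}\mathcal K\|=\widetilde{\mathcal O}\Big(\frac{b\omega}{|x|}\Big),$$
$$\nabla^2_{\mathbf z}\mathcal K=\frac{\omega}{|x|}\big(\gamma\mathbf I+\mathcal O(1/P)\big)\succeq\frac{\gamma\omega}{2|x|}\mathbf I.$$
Complete the square and use $b^2\omega=\chi^3$. The Hessian form of $\mathcal K$ in a direction $(dx,d\mathbf z)$ is then at least $-\widetilde{\mathcal O}(\chi^3/|x|)\,dx^2$. For $|x|\ge\xi_0$ we have $\psi''\ge q\chi^3/(2|x|)$, which absorbs all $L$ such terms.

Thus $\psi+\sum_\ell\mathcal K_\ell$ has a positive semidefinite Hessian almost everywhere, and is convex. So $\Phi$ is a maximum of $\mu_0$-strongly convex functions.

**Smoothness.** Keep the probability vectors fixed. By the bounds above, and because $(\mathbf z,r)\mapsto\mathsf N(\|\mathbf z\|,r)$ has Hessian $\mathcal O(1/r)$, each $\mathcal K_\ell$ has Hessian norm
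$$\widetilde{\mathcal O}(\omega_\ell/\xi_\ell)=\widetilde{\mathcal O}(\chi^8\beta_0).$$
The remaining terms of $\mathcal F$ have Hessian norm $\mathcal O(\mu_0+1/\xi_0)=\mathcal O(\chi^{13}\beta_0)$.

It remains to account for the motion of the maximizers. The map $\mathbf w\mapsto(\mathbf s_\ell,\gamma A_\ell)$, with $\mathbf s_\ell$ measured in $\|\cdot\|_*$, has the following Lipschitz constants:

- $\widetilde{\mathcal O}(\chi^8)$ in $(x,\mathbf y)$;
- $\mathcal O(b_\ell/W_\ell)$ in $\mathbf z_\ell$;
- $\mathcal O(\chi b_{\ell-1}/W_\ell)=\mathcal O(b_\ell/W_\ell)$ in $\mathbf z_{\ell-1}$.

Call their sum $\mathcal L_\ell$. By (2), $W_\ell\mathcal L_\ell^2=\widetilde{\mathcal O}(\chi^8)$. By Lemma 2, $\mathbf C\boldsymbol\lambda_\ell$ is $\widetilde{\mathcal O}(\beta_0\mathcal L_\ell)$-Lipschitz in $\mathbf w$. Also $\nabla_{\mathbf w}\mathcal F$ is $\mathcal O(W_\ell\mathcal L_\ell)$-Lipschitz in $\mathbf C\boldsymbol\lambda_\ell$. Therefore $\nabla\Phi$ has Lipschitz constant $\widetilde{\mathcal O}(\chi^8\beta_0)\le\beta_0$, which proves (a).

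**Two gradient formulas.** The first-derivative bounds give
$$|\partial_x\Phi|\le\mu_0|x|+q\chi^3\ln(1+|x|/\xi_0)+\widetilde{\mathcal O}(\chi^8).$$
Since $\mu_0\le\chi^4$, for all $\mathbf z$ and $\mathbf y$ we have
$$|\partial_x\Phi|\le\chi^2/q\quad(|x|\le2),\qquad\qquad|\partial_x\Phi|\le x\quad(x\ge2).\tag{4}$$
Furthermore,
$$\partial\Phi/\partial y_j=\mu_0y_j+G\sum_{\ell=0}^LW_\ell\lambda_{\ell,j}.\tag{5}$$

**The gap.** Let $\overline W=\sum_{\ell=0}^LW_\ell\in[1,2]$. By symmetry, the minimizer of $\Phi$ has $x=0$ and $\mathbf z=\mathbf 0$. By (5), its norm is at most $2G/\mu_0\le1/\mu_0$. At $x=0$ we have $\boldsymbol\Pi_\ell=\mathbf 0$ and $A_\ell=1/(2\beta_0)$, so
$$\Phi(0,\mathbf 0,\mathbf y)=\text{const}+\frac{\|\mathbf y\|^2}{2R}+\overline W\max_{0\le j\le R}Y_j+\mathcal O(1/\beta_0).$$
If $y_R=0$, then $\max_jY_j\ge-\Delta R=-\chi G^2$. At $\mathbf y=-G\mathbf 1$, the quadratic term is $G^2/2$ and $\max_jY_j\le-G^2$, since also $Y_0\le-\sigma/2\le-G^2$. The difference between the two values is at least $G^2/3=\chi^{18}/3$. This proves (b).

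### (Part III) The registers track their forces

Consider the run in (c). A superscript $+$ denotes the value after a step of size $\eta$, and $\nu=1-\eta\mu_0$. By (4),
$$x^+=x+\eta v,\qquad |v-1|\le\chi^2/q,\qquad\text{whenever }0\le x\le2.\tag{6}$$
For $x\ge2$, (4) gives $x^+\ge(1-\eta)x>1$. So the run consists of an *early phase*, in which $x$ is nondecreasing within $[0,1]$, and possibly a *late phase*, in which $x>1$ from then on.

For $0\le\ell<L$, define the tracking error
$$\mathbf E_\ell=(\gamma+\mathrm i)\mathbf V_\ell+g_\ell\mathbf m_\ell,$$
and put $\mathbf E_L=\mathbf 0$. We claim that throughout the early phase
$$\|\mathbf E_\ell\|\le\chi^2\qquad\text{for all }\ell.\tag{7}$$
Initially all errors are zero. Assume (7) at an iterate with $x\le1$. Then $\|\mathbf V_\ell\|\le2$, so $\Theta$ acts as the identity near $\mathbf V_\ell$. Put $h_\ell=\eta\omega_\ell/t_\ell$. By (2),
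$$h_\ell\le2\chi^8,\qquad \chi h_{\ell+1}\le h_\ell/q,\qquad A_\ell h_\ell=\eta a_\ell\omega_\ell.\tag{8}$$

**Motion of the registers.** We first show that
$$\mathbf V_\ell^+=\mathbf V_\ell-h_\ell\mathbf E_\ell+\mathcal O(h_\ell\chi^2/q).\tag{9}$$
If $x\le\xi_\ell$, register $\ell$ has never been forced. Then $\mathbf V_\ell=\mathbf V_\ell^+=\mathbf E_\ell=\mathbf 0$, and (9) holds.

Otherwise $t_\ell=x$. Dropping the index, (3) gives
$$\mathbf z^+=\nu\mathbf z-\eta b\,x^{\mathrm i\omega}(\mathbf E-\mathrm i\mathbf V)=r\,x^{\mathrm i\omega}\big[(\nu+\mathrm ih)\mathbf V-h\mathbf E\big].$$
Since $x^+/x=1+hv/\omega$,
$$\mathbf V^+=(1+hv/\omega)^{-1-\mathrm i\omega}\big[(\nu+\mathrm ih)\mathbf V-h\mathbf E\big].$$
The prefactor equals
$$1-\mathrm ih+\mathcal O\big(h(|v-1|+h+1/\omega)\big)=1-\mathrm ih+\mathcal O(h\chi^2/q).$$
Also $1-\nu\le h\mu_0\le h\chi^4$. Multiplying out proves (9). In particular $\|\mathbf V_\ell^+-\mathbf V_\ell\|\le2h_\ell\chi^2$, and $\Theta(\mathbf V_\ell^+)=\mathbf V_\ell^+$.

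**Motion of the maximizers.** For $0\le\ell\le L$, we isolate the effect of the term $-h_\ell\mathbf E_\ell$ by defining
$$\mathbf s_\ell^\circ=\mathbf s_\ell-h_\ell A_\ell g_\ell\operatorname{Re}\mathbf C^*\mathbf E_\ell,\qquad \boldsymbol\lambda_\ell^\circ=\boldsymbol\lambda(\mathbf s_\ell^\circ,\gamma A_\ell),\qquad \mathbf d_\ell=\mathbf C(\boldsymbol\lambda_\ell^\circ-\boldsymbol\lambda_\ell).$$
Lemma 2 gives
$$\|\mathbf d_\ell\|\le h_\ell\|\mathbf E_\ell\|/\gamma,\qquad \operatorname{Re}\langle\mathbf E_\ell,g_\ell\mathbf d_\ell\rangle\le0.\tag{10}$$

All other changes are smaller:
$$\|\mathbf s_\ell^+-\nu\mathbf s_\ell^\circ\|_*+\gamma|A_\ell^+-\nu A_\ell|=\mathcal O(A_\ell h_\ell\chi^2/q).\tag{11}$$
To verify (11), note that $\eta\sigma\le\eta\chi^{12}/q\le A_\ell h_\ell\chi^2/q$. There are four contributions.

1. By (5), $Y_j^+-\nu Y_j=-\eta G^2\sum_{\ell'}W_{\ell'}\lambda_{\ell',j}-\eta\mu_0\Delta j$ for $j\ge1$. This vector has Euclidean norm at most $3\eta G^2=\mathcal O(\eta\sigma)$. Also $|Y_0^+-\nu Y_0|=\mathcal O(\eta\sigma)$.
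2. Each coefficient $f\in\{A_{\ell'},A_{\ell'}g_{\ell'}\}$ is $\mathcal O(a_0)$-Lipschitz in $x$ and at most $a_0$ for $x\le1$. So $|f^+-\nu f|=\mathcal O(\eta\sigma)$.
3. The remainder in (9) contributes $\mathcal O(A_\ell h_\ell\chi^2/q)$.
4. The motion of register $\ell-1$ contributes at most $2\theta A_{\ell-1}h_{\ell-1}\chi^2=2A_\ell h_\ell\chi^2/q$, by (2) and (8).

Since $A_\ell^+\ge A_\ell$, Lemma 2 and (11) give
$$\mathbf C(\boldsymbol\lambda_\ell^+-\boldsymbol\lambda_\ell)=\mathbf d_\ell+\widetilde{\mathcal O}(h_\ell\chi^2/q).$$
Applying this at level $\ell+1$, and using (7), (8) and (10), we get
$$\chi\|\mathbf C(\boldsymbol\lambda_{\ell+1}^+-\boldsymbol\lambda_{\ell+1})\|=\widetilde{\mathcal O}(\chi^3h_{\ell+1})=\widetilde{\mathcal O}(h_\ell\chi^2/q).$$
Finally, $|g_\ell^+-g_\ell|=\mathcal O(\eta/t_\ell)=\mathcal O(h_\ell\chi^5)$.

**Closing the induction.** These estimates and (9) yield, for $\ell<L$,
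$$\mathbf E_\ell^+=\mathbf E_\ell-h_\ell(\gamma+\mathrm i)\mathbf E_\ell+g_\ell\mathbf d_\ell+\widetilde{\mathcal O}(h_\ell\chi^2/q).$$
By (10), the sum of the first three terms has squared norm at most
$$\big(1-2\gamma h_\ell+h_\ell^2(2+1/\gamma)^2\big)\|\mathbf E_\ell\|^2\le(1-\gamma h_\ell/2)^2\chi^4.$$
Hence $\|\mathbf E_\ell^+\|\le\chi^2\big(1-\gamma h_\ell/2+\widetilde{\mathcal O}(h_\ell/q)\big)\le\chi^2$. This proves (7).

### (Part IV) Confining the active indices

By optimality, $\boldsymbol\lambda_\ell$ is supported on the indices that maximize
$$S_{\ell,j}=s_{\ell,j}-\gamma A_\ell\operatorname{Re}\langle\mathbf c_j,\mathbf C\boldsymbol\lambda_\ell\rangle.$$
By (5), $y_j\le0$ for all $j>j_0$ throughout the run.

**Comparing two indices in the early phase.** For a pair $j<j'$, write $[\mathbf u]=u_j-u_{j'}$ and
$$T_\ell=\operatorname{Im}\langle\mathbf c_{j'}-\mathbf c_j,\mathbf C\boldsymbol\lambda_\ell\rangle.$$
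If $[\mathbf S_\ell]>0$, then $\lambda_{\ell,j'}=0$. Lemma 1 gives
$$\frac1\Lambda\sum_{i=j}^{j'}\lambda_{\ell,i}\le T_\ell\le2,\qquad \gamma\,|\langle\mathbf c_{j'}-\mathbf c_j,\mathbf C\boldsymbol\lambda_\ell\rangle|\le T_\ell/4.\tag{12}$$
We have $\mathbf V_\ell=(\mathbf E_\ell-g_\ell\mathbf m_\ell)/(\gamma+\mathrm i)$, and $\operatorname{Re}\frac{u}{\gamma+\mathrm i}=\frac{\gamma\operatorname{Re}u+\operatorname{Im}u}{1+\gamma^2}$ for complex $u$. So (7) and (12) imply, for $\ell<L$,
$$[\boldsymbol\Pi_\ell]\ge\tfrac23A_\ell g_\ell^2\,(T_\ell+\chi T_{\ell+1})-2\chi^2A_\ell.\tag{13}$$
Since $A_{\ell-1}\le(q/\chi)A_\ell$, this gives $\theta[\boldsymbol\Pi_{\ell-1}]\ge-\chi A_\ell/q$. Therefore, for $0\le\ell\le L$,
$$[\mathbf S_\ell]\ge[\mathbf Y]+[\boldsymbol\Pi_\ell]-A_\ell T_\ell/4-\chi A_\ell/q.\tag{14}$$

**The invariant.** Let $J_\ell=j_0+\ell+2$. We prove that at every iterate of the early phase, and for every $\ell$,
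$$\lambda_{\ell,j}=0\ \text{ for }j>J_\ell,\qquad\qquad\lambda_{\ell,J_\ell}\le\tfrac12.\tag{15}$$
Assume (15) at all earlier iterates. Then index $J_\ell-1$, which exceeds $j_0$, has received weight only from levels $\ell-1$ and above. Those levels have total weight at most $2W_{\ell-1}$. By (6), the step sizes so far sum to at most $2x$. So (5) and (2) give
$$Gy_{J_\ell-1}\ge-4W_{\ell-1}G^2x\ge-A_\ell/q.$$
Consequently,
$$Y_{J_\ell-1}-Y_{j'}\ge\Delta-A_\ell/q\qquad\text{for all }j'\ge J_\ell.\tag{16}$$
We now prove (15) at the current iterate by downward induction on $\ell$.

*Case 1: $x<\xi_{\ell+1}$.* This includes $\ell=L$. Here $A_\ell\le a_\ell\xi_{\ell+1}=q\chi\Delta$. Take $j=J_\ell-1$ and any $j'\ge J_\ell$. By (12)–(14) and (16),
$$[\mathbf S_\ell]\ge\Delta-A_\ell>0.$$
So all these $j'$ have zero weight, and (15) holds.

*Case 2: $x\ge\xi_{\ell+1}$.* Now $\ell<L$, $g_\ell=1$ and $A_{\ell+1}=\chi A_\ell/q$. By (15) at level $\ell+1$, at least half of the mass of $\boldsymbol\lambda_{\ell+1}$ lies on indices at most $J_\ell$.

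Let $j$ be the smallest index in the support of $\boldsymbol\lambda_{\ell+1}$, and let $j'>J_\ell$. Then $j<j'$, and (12) gives $T_{\ell+1}\ge1/(2\Lambda)$. Since $j$ maximizes $\mathbf S_{\ell+1}$,
$$0\le[\mathbf S_{\ell+1}]\le[\mathbf Y]+\theta[\boldsymbol\Pi_\ell]+5A_{\ell+1}.$$
Use this to eliminate $[\mathbf Y]$ from (14), and then apply (13):
$$\begin{aligned}
[\mathbf S_\ell]&\ge(1-\theta)[\boldsymbol\Pi_\ell]-A_\ell T_\ell/4-6\chi A_\ell/q\\
&\ge A_\ell\Big(\frac{T_\ell+\chi T_{\ell+1}}2-\frac{T_\ell}4-\frac{7\chi}q\Big)\ \ge\ \chi A_\ell\Big(\frac1{4\Lambda}-\frac7q\Big)>0.
\end{aligned}$$
This proves the first half of (15).

For the second half, suppose that $\lambda_{\ell,J_\ell}>1/2$, and take $(j,j')=(J_\ell-1,J_\ell)$. Then $T_\ell\ge1/(2\Lambda)$. By (13), (14) and (16),
$$[\mathbf S_\ell]\ge A_\ell\big(\tfrac5{12}T_\ell-2/q\big)>0.$$
This forces $\lambda_{\ell,J_\ell}=0$, a contradiction. So (15) holds.

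**The late phase.** For $x>1$ we have $Y_0\ge\sigma x=qa_0x$, while $Y_j\le0$ for $j>j_0$. All other terms of $\mathbf S_\ell$ are $\widetilde{\mathcal O}(a_0x)$, because $\|\Theta\|\le P$ and $A_{\ell'}\le a_0x$ for $0\le\ell'\le L$. Thus no index $j>j_0$ receives any weight.

In both phases, no index beyond $J_L=j_0+L+2$ receives weight. By (5), this proves (c). ∎

## Appendix B: Proof of Theorem 1

**Parameters.** Choose $L\ge12$ with $21/(L-8)\le\alpha$. Let $q$ be the least integer that is large enough for Proposition 1 and gives $R>(L+2)K$. Then $R=\mathcal O(K)$, and the dimension $m$ of the domain of $\Phi$ is $\mathcal O(K)$. Moreover,
$$\beta_0/\mu_0=R^{2+21/(L-8)}\le R^{2+\alpha},\qquad \chi^{18}\ge R^{-\alpha}.$$
For large $C_\alpha$, the hypotheses therefore give $\kappa\ge\beta_0/\mu_0$ and $M\ge m+K+1$.

**Scaling.** The substitution
$$f\mapsto\frac{\delta^2\mu_0}{\mu}\,f\Big(\frac{\mu}{\delta\mu_0}\,\cdot\Big)$$
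turns strong convexity $\mu_0$ and diversity $1$ into $\mu$ and $\delta$. It turns smoothness $\beta_0$ into $\mu\beta_0/\mu_0\le\beta$, and a minimizer of norm at most $1/\mu_0$ into one of norm at most $\delta/\mu\le B$. A step $\eta\le1/\beta$ corresponds to a step $\eta\mu/\mu_0\le1/\beta_0$ before scaling. It thus suffices to force error $\chi^{18}/3$ in the normalized problem. After scaling, this error is at least $\delta^2/(3\mu R^{1+\alpha})$, which gives (1).

**The instance.** Put $\Phi_\pm=\Phi\mp x$. By Proposition 1(a), runs on $\Phi_+$ and $\Phi_-$ from a common point $(0,\mathbf 0,\mathbf y)$ are mirror images in $(x,\mathbf z)$. So the averages of their iterates and of their gradients vanish in $(x,\mathbf z)$. If $\mathbf y$ is supported on its first $j_0$ coordinates, then by Proposition 1(c) these averages are supported on the first $j_0+L+2$ coordinates of $\mathbf y$.

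For a matrix $\mathbf U\in\mathbb R^{M\times m}$ with orthonormal columns, give the two groups of clusters the losses
$$f_\pm(\mathbf w)=\Phi_\pm(\mathbf U^\top\mathbf w)+\frac{\mu_0}2\|\mathbf w-\mathbf U\mathbf U^\top\mathbf w\|^2.$$
They have the required form. Call the columns of $\mathbf U$ that correspond to $y_1,\dots,y_R$ *public*.

**Zero-respecting servers.** Let the columns of $\mathbf U$ be standard basis vectors. By induction, $\mathbf v_k$ lies in the span of the first $(k-1)(L+2)$ public columns. The output lies in the span of the first $K(L+2)<R$ of them. Proposition 1(b) gives the claim for every realization of the randomness.

**Deterministic servers.** We choose $\mathbf U$ during the run. When the server announces $\mathbf v_k$, we choose the next $L+2$ public columns orthogonal to the earlier columns and to $\mathbf v_1,\dots,\mathbf v_k$. When it announces $\mathbf w^{\mathrm{out}}$, we choose all remaining columns orthogonal to the earlier ones, to all broadcasts and to $\mathbf w^{\mathrm{out}}$. This is possible because $M\ge m+K+1$.

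We must check that the observations do not depend on columns not yet chosen. The vector $\mathbf U^\top\mathbf v_k$ is determined when $\mathbf v_k$ is announced. It has the form $(0,\mathbf 0,\mathbf y)$, with $\mathbf y$ supported on the first $(k-1)(L+2)$ coordinates. Let $\mathbf u_\pm$ be the iterates of gradient descent on $\Phi_\pm$ from this point. Let $\pi=\prod_t(1-\eta_t\mu_0)$ over the steps taken so far in the interval. The cluster models and gradients are
$$\mathbf w_\pm=\pi\mathbf v_k+\mathbf U(\mathbf u_\pm-\pi\mathbf U^\top\mathbf v_k),\qquad \nabla f_\pm(\mathbf w_\pm)=\mu_0\mathbf w_\pm+\mathbf U\big(\nabla\Phi_\pm(\mathbf u_\pm)-\mu_0\mathbf u_\pm\big).$$
Their averages involve only the first $k(L+2)$ public columns. All loss values and inner products are determined by the step sizes and by the vectors $\mathbf v_l$ and $\mathbf U^\top\mathbf v_l$ for $l\le k$.

So the run we constructed is the run of the method on the final instance. In that instance $\mathbf U^\top\mathbf w^{\mathrm{out}}=(0,\mathbf 0,\mathbf y)$ with $y_R=0$, and Proposition 1(b) applies. ∎

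## Appendix C: Proof of Theorem 2

Let $d_k=\|\hat{\mathbf w}_k-\mathbf w^*\|$ and $e_k=F(\hat{\mathbf w}_k)-F(\mathbf w^*)$.

**The first interval.** At the minimizer of $\hat F_c$ we have $\|\nabla F\|\le\delta$, so this minimizer is within $\delta/\mu$ of $\mathbf w^*$. Each step of size $1/\beta$ contracts the distance to it by the factor $1-1/\kappa$. The initial distance is at most $B+\delta/\mu$. Hence $d_1\le2\delta/\mu$.

**Part (i).** For a convex $\beta$-smooth function $f$, a gradient step of size $\eta\le1/\beta$ satisfies $f(\mathbf w^+)\le f(\mathbf w)-\frac\eta2\|\nabla f(\mathbf w)\|^2$. Combined with convexity, this gives
$$2\eta\big(f(\mathbf w^+)-f(\mathbf w^*)\big)\le\|\mathbf w-\mathbf w^*\|^2-\|\mathbf w^+-\mathbf w^*\|^2.$$
Sum this over interval $k$, whose step sizes add up to $H_k=4/(\mu(k-1))$. Since $\hat F_c$ does not increase along the run, the final cluster models satisfy
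$$\|\mathbf w_c-\mathbf w^*\|^2+2H_k\big(\hat F_c(\mathbf w_c)-\hat F_c(\mathbf w^*)\big)\le d_{k-1}^2.$$
Let $D^2=\sum_c\varrho_c\|\mathbf w_c-\hat{\mathbf w}_k\|^2$. Then $\sum_c\varrho_c\|\mathbf w_c-\mathbf w^*\|^2=d_k^2+D^2$. By convexity and Assumption 1,
$$\sum_c\varrho_c\hat F_c(\mathbf w_c)\ge F(\hat{\mathbf w}_k)+\sum_c\varrho_c\big\langle\nabla\hat F_c(\hat{\mathbf w}_k)-\nabla F(\hat{\mathbf w}_k),\mathbf w_c-\hat{\mathbf w}_k\big\rangle\ge F(\hat{\mathbf w}_k)-\delta D.$$
Using $2H_k\delta D-D^2\le H_k^2\delta^2$, we obtain a recursion familiar from subgradient methods:
$$d_k^2+2H_ke_k\le d_{k-1}^2+H_k^2\delta^2.$$
Bound one copy of $e_k$ below by $\mu d_k^2/2$, and multiply by $k(k-1)$:
$$k(k+1)d_k^2+\frac{4k}\mu e_k\le(k-1)k\,d_{k-1}^2+\frac{32\delta^2}{\mu^2}.$$
Summing over $k=2,\dots,K$ gives $\sum_kke_k\le10(K-1)\delta^2/\mu$. The weights $k$ sum to $(K-1)(K+2)/2$, so Jensen's inequality proves (i).

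**Part (ii).** An interval with one step of size $1/\beta$ returns $\mathbf v_k-\nabla F(\mathbf v_k)/\beta$, so the server can run Nesterov's method on $F$ from $\hat{\mathbf w}_1$. On a $\beta$-smooth, $\mu$-strongly convex function, $k$ iterations from initial distance $d$ give error at most
$$\beta d^2e^{-k\sqrt{\mu/\beta}}\tag{17}$$
[26, Sec. 2.2]. Take $d=2\delta/\mu$ and $k=K-1$. ∎

## Appendix D: Proof of Proposition 2

Write $\mathbf p_c=\mathbf p_c(\mathbf v)$ and $\bar{\mathbf p}=\sum_c\varrho_c\mathbf p_c$. Consider the average of the Moreau envelopes,
$$\mathcal M(\mathbf v)=\sum_c\varrho_c\Big[\hat F_c(\mathbf p_c)+\frac{\|\mathbf p_c-\mathbf v\|^2}{2H}\Big].$$
It is $1/H$-smooth and $\mu/(1+H\mu)$-strongly convex, so its condition number is at most $n+1$. Its gradient is $(\mathbf v-\bar{\mathbf p})/H$, which one aggregation provides.

Let $D^2=\sum_c\varrho_c\|\mathbf p_c-\bar{\mathbf p}\|^2$. As in Appendix C,
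$$\mathcal M(\mathbf v)\ge F(\bar{\mathbf p})-\delta D+\frac{D^2}{2H}\ge F(\bar{\mathbf p})-\frac\varepsilon2.$$
Also $\min\mathcal M\le\mathcal M(\mathbf w^*)\le F(\mathbf w^*)$. Hence
$$F(\bar{\mathbf p})-F(\mathbf w^*)\le\mathcal M(\mathbf v)-\min\mathcal M+\varepsilon/2.\tag{18}$$
At the minimizer of $\mathcal M$ we have $\bar{\mathbf p}=\mathbf v$. By (18), this point is within $\sqrt{\varepsilon/\mu}\le\delta/\mu$ of $\mathbf w^*$, and so within $3\delta/\mu$ of $\hat{\mathbf w}_1$.

By (17), $k$ iterations of Nesterov's method on $\mathcal M$ leave a gap of at most $9n^2\varepsilon\,e^{-k/\sqrt{n+1}}$. This is at most $\varepsilon/2$ for $k=\lceil\sqrt{n+1}\ln(18n^2)\rceil$. One more aggregation returns $\bar{\mathbf p}$, and (18) finishes the proof. ∎

## Appendix E: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $p=1/\ln R$ and $\vartheta=\pi p/2$. Since $0<p<1$, the function $z\mapsto\exp(-z^p/(2e))$ is the Laplace transform of a probability law on $[0,\infty)$, a one-sided stable law [27, Sec. XIII.6]. Its characteristic function satisfies $\varphi(-u)=\overline{\varphi(u)}$ and
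$$\varphi(u)=\exp(-\varsigma e^{-\mathrm i\vartheta}),\qquad\varsigma=u^p/(2e),\qquad u\ge0.$$
For $0\le u\le R$ we have $\varsigma\le1/2$. Differentiating in $\varsigma$,
$$\Big|\frac{d\varphi}{d\varsigma}\Big|=|\varphi|\ge e^{-1/2},\qquad \operatorname{Im}\frac{d\varphi}{d\varsigma}=|\varphi|\sin(\vartheta-\varsigma\sin\vartheta)\ge|\varphi|\sin\frac\vartheta2\ge\frac p2|\varphi|.$$
Integrate, using conjugation for negative arguments. For $-R\le u\le u'\le R$ this gives
$$|\varphi(u')-\varphi(u)|\le2\ln R\cdot\operatorname{Im}\big(\varphi(u')-\varphi(u)\big),\qquad \operatorname{Im}\varphi(1)\ge\frac1{18\ln R}.$$
In particular, $\operatorname{Im}\varphi$ is odd and nondecreasing on $[-R,R]$.

A characteristic function is positive definite. We can therefore choose vectors with Gram matrix
$$\langle\mathbf c_j,\mathbf c_i\rangle=\tfrac12\big(\varphi(j-i)+\mathbb 1_{\{j=i\}}\big).$$
They are unit vectors, and $\mathbf C^*\mathbf C\succeq\mathbf I/2$.

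If $j\le i\le j'$, then $j-i\le0\le j'-i$, and these two integers are not both zero. So $\operatorname{Im}D\ge\frac12\operatorname{Im}\varphi(1)\ge1/\Lambda$. If $i\notin\{j,j'\}$, then $|D|\le2\ln R\cdot\operatorname{Im}D$. If $i\in\{j,j'\}$, the indicator adds at most $\frac12\le\frac\Lambda2\operatorname{Im}D$ to this bound. In both cases $|D|\le\Lambda\operatorname{Im}D$. ∎

**Proof of Lemma 2.** Let $\mathbf d=\mathbf C(\boldsymbol\lambda'-\boldsymbol\lambda)$. The two optimality conditions give
$$\langle\mathbf s,\boldsymbol\lambda'-\boldsymbol\lambda\rangle\le\rho\operatorname{Re}\langle\mathbf C\boldsymbol\lambda,\mathbf d\rangle,\qquad \langle\mathbf s',\boldsymbol\lambda'-\boldsymbol\lambda\rangle\ge\rho'\operatorname{Re}\langle\mathbf C\boldsymbol\lambda',\mathbf d\rangle.$$
Subtract $\nu$ times the first from the second:
$$\langle\mathbf s'-\nu\mathbf s,\boldsymbol\lambda'-\boldsymbol\lambda\rangle\ge\rho'\|\mathbf d\|^2+(\rho'-\nu\rho)\operatorname{Re}\langle\mathbf C\boldsymbol\lambda,\mathbf d\rangle.$$
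The left side is at most $\|\mathbf s'-\nu\mathbf s\|_*\|\mathbf d\|$, and $\|\mathbf C\boldsymbol\lambda\|\le1$. This proves the first claim. Taking $\nu=1$ and $\rho'=\rho$ proves the second. ∎
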